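\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\err}{err}

\title{A Learning Mechanism for Softmax: Polynomial-Time SGD under Every
Distribution, Exponential Separations, and Self-attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The training theory of two-layer softmax networks is built on the Neural Tangent
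Kernel (NTK). Its bounds are exponential in the size of the logits, and they show
no advantage over ReLU or exponential activations. We identify a mechanism outside
the kernel regime that does give an advantage. Take a softmax layer with $m$
neurons, arbitrary fixed pre-activations, and trainable biases, each stored as the
square of a parameter. We prove that stochastic gradient descent (SGD) on the
unregularized cross-entropy loss has total squared error $O(m^2(B+\log m)^2)$ on
every sequence of inputs labeled by a teacher of the same form whose biases have
range $B$. When the pre-activations are polynomially bounded, the learning time is
polynomial with no bound on the teacher. The sampling noise is essential:
full-batch gradient descent with stable step sizes can need $e^{\Omega(B)}$ steps.
As a consequence, two-layer softmax networks learn $2$-decision lists in polynomial
time under every distribution, whereas exponential networks, ReLU networks with
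polynomial weights, and fixed features all need size $2^{\Omega(n^{1/3})}$. Over a
finite vocabulary, the same algorithm learns every attention layer with a constant
number of heads in polynomial time, however large its attention weights are. A
mistake-driven version learns Transformer blocks that classify with a constant
margin.
\end{abstract}

\section{Introduction}\label{sec:intro}

Softmax is the operation by which a Transformer chooses among candidates. A logit
gap of $B$ becomes a ratio of $e^{B}$, so weights of moderate size can encode a
long hierarchy of rules and exceptions. The same property obstructs training. A
neuron that loses by $B$ may receive a gradient of order $e^{-B}$, and the loss
has plateaus that are exponentially flat.

Cao, Liang, Shi and Song~\cite{clss24} asked which learning mechanism accounts for
the strength of softmax. They studied a two-layer network with a softmax across
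its hidden neurons and with fixed output weights, and proved that gradient descent
(GD) fits the training data in the NTK regime. Their bounds on width and time are
exponential in the size of the pre-activations, so they are efficient only when
the softmax is far from saturation. There they match the bounds for
ReLU~\cite{mosw22} and for the exponential function~\cite{gms23}. Self-attention
and learning beyond the kernel were left open. This leads to our question.
\begin{center}
\textit{$(*)$ Does normalization let gradient training learn something that ReLU
networks,\\ exponential networks and kernels cannot?}
\end{center}

\begin{table}[!ht]
\caption{Resources needed to reach squared error $1/8$ on every $2$-decision list
over $n$ bits, under every input distribution (Theorems~\ref{thm:list}
and~\ref{thm:sep}). The lower bounds hold for any training algorithm.}
\label{tab:compare}
\centering
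\begin{tabular}{ccccc}
\hline
 & Fixed features & ReLU & $\exp$ & Softmax (ours)\\
\hline
Weights & arbitrary & $\poly(n)$ & arbitrary & $\poly(n)$\\
Width & $2^{\Omega(n^{1/3})}$ & $2^{\Omega(n^{1/3})}$ & $2^{\Omega(n^{1/3})}$ & $O(n^2)$\\
SGD steps & -- & -- & -- & $\poly(n)$\\
\hline
\end{tabular}
\end{table}

We show that it does. Our network is
\begin{align*}
F(b,x):=\sum_{r=1}^m a_r\cdot\frac{\exp(h_r(x)+b_r)}{\sum_{s=1}^m\exp(h_s(x)+b_s)},
\qquad b_r=\beta_r^2,
\end{align*}
where the output weights $a_r$ are fixed one-hot vectors, the pre-activations $h_r$
are arbitrary fixed functions, and $\beta$ is trained by SGD on the cross-entropy
loss. With $h(x)=W^\top x$ this is a two-layer softmax network. When $h(x)$ holds
the logarithms of token counts, it is an attention layer and $b$ is its table of
attention scores.

The mechanism has two parts. First, normalization creates a \emph{floor}: SGD never
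pushes a bias much below the teacher's bias, after a suitable common shift. Second,
normalization makes the gradient coordinates sum to zero, so $\prod_r b_r$ is
conserved to first order. The second-order term is a \emph{leak}: every prediction
error shrinks this product. Since the product cannot fall through the floor, the
total error is bounded. No lower bound on the gradient of the average loss is
needed, which is why the plateaus do no harm.

Our contributions are the following.
\begin{itemize}
\item {\bf Polynomial-time SGD.} We bound the total error of SGD on every input
sequence (Theorem~\ref{thm:main}). This gives distribution-free learning with no
bound on the teacher's biases and no eigenvalue assumption
(Corollary~\ref{cor:all}). Removing either the sampling noise or the square
parameterization can make the time exponential (Theorem~\ref{thm:gd}).
\item {\bf Softmax versus other activations.} We prove the separations in
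Table~\ref{tab:compare}. We also show that SGD learns decision trees of size $s$
under every distribution in time $n^{O(\log s)}$.
\item {\bf Self-attention.} We learn multi-head attention layers, and Transformer
blocks with a margin, with no condition on their attention weights or on the
input distribution (Theorem~\ref{thm:attn}).
\end{itemize}

\section{Related Works}\label{sec:related}

\subsection{Neural Tangent Kernel and Beyond}
The analyses of~\cite{mosw22,gms23,clss24} linearize the network at
initialization~\cite{jgh18}. They train the hidden weights and fit arbitrary labels
on a finite sample. We train the biases and bound the error on unseen inputs, so
neither kind of result contains the other. Specially wired networks can make SGD
simulate general learning algorithms, and they separate small batches from large
ones~\cite{as20,akm21}. For a natural architecture, Barzilai~\cite{bar26} proves a
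distribution-free separation from fixed features. His gap is quasi-polynomial and
concerns classification error. Ours is $\poly(n)$ versus $2^{\Omega(n^{1/3})}$ and
concerns squared error, so the two are incomparable.

\subsection{Softmax and Attention}
Global convergence for attention is known under conditions on the token scores or
the initialization~\cite{tlto23,vdt24}, when the loss is convex~\cite{lhi24}, and
for specific data distributions~\cite{gsb26,zzgc26}. Chen and Li~\cite{cl24} learn
non-degenerate multi-head layers from uniform Boolean inputs by a non-gradient
algorithm. They ask for an analysis of gradient training and for a way to learn a
Transformer block. Learning from queries is studied in~\cite{bshk26}. The last two
works are polynomial in the token dimension, while we are polynomial in the
vocabulary size. Softmax plateaus are known to slow down policy gradient
exponentially~\cite{lwcc23}.

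\subsection{Noise of SGD and Online Learning}
That the noise of SGD shrinks quadratically parameterized weights is known from
sparse regression~\cite{hwlm21,ppf21,epgf23}, and our leak is a case of this
effect. The floor argument is modeled on the classical online algorithm for
decision lists, which demotes rules that err and never demotes a rule below its
true level (see~\cite{blu98}). A softmax layer is also close to the combination of
specialists in~\cite{fssw97}. Ratios of teacher weights to student weights appear
in the analysis of the log barrier for softmax policies~\cite{aklm21}.

\paragraph{Roadmap.}
Section~\ref{sec:prelim} fixes the setting, Section~\ref{sec:main} states the main
results, and Section~\ref{sec:overview} presents the key lemmas.
Sections~\ref{sec:list} and~\ref{sec:attn} treat decision lists and self-attention.
Section~\ref{sec:conclusion} concludes. Full proofs are in the appendix.

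\section{Preliminary}\label{sec:prelim}

{\bf Notations.} We write $[m]=\{1,\dots,m\}$. The probability simplex in $\R^d$ is
$\Delta_d$, and its vertices are $e_1,\dots,e_d$. For $b\in\R^m$, let
$\range(b):=\max_r b_r-\min_r b_r$. Logarithms are natural unless marked. The index
$r\in[m]$ runs over neurons, $\ell\in[d]$ over classes, and $\tau=0,1,\dots$ over
steps. We assume $d\ge2$.

\subsection{Model, Data, and Algorithm}

{\bf Model.} Neuron $r$ has a class $c(r)\in[d]$, the output weight
$a_r=e_{c(r)}$, and a pre-activation $h_r(x)\in\R\cup\{-\infty\}$. It is
\emph{active} on $x$ if $h_r(x)$ is finite. We assume that every class has an
active neuron on every input. Define
\begin{align*}
Z(b,x):=\sum_{r=1}^m e^{h_r(x)+b_r},\qquad
\S_r(b,x):=\frac{e^{h_r(x)+b_r}}{Z(b,x)},\qquad
F_\ell(b,x):=\sum_{r:\,c(r)=\ell}\S_r(b,x).
\end{align*}
For $d=2$ and $h(x)=W^\top x$, the function $F_1-F_2$ is the scalar network
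of~\cite{clss24} with biases added, up to their factor $m$. Fixing the output
weights costs only a factor $d$ in width. If each feature $j$ is repeated once per
class, then the biases $b_j+\log v_{j,\ell}$ give it any output weight $v_j$ in the
interior of $\Delta_d$.

\medskip\noindent
{\bf Data.} An example is a pair $(x,y)$ with $y\in\Delta_d$. Hard labels are
vertices, and soft labels arise in distillation. For a distribution $\cD$ over
examples, let $\err_{\cD}(b):=\E_{(x,y)\sim\cD}\|F(b,x)-y\|_1^2$.

\medskip\noindent
{\bf Algorithm.} The loss is $\cL(b;x,y):=-\sum_\ell y_\ell\log F_\ell(b,x)$. In
general it is not convex in $b$.

\begin{definition}[SGD]\label{def:sgd}
Let $b_r=\beta_r^2$. Step $\tau$ is the gradient step
$\beta\leftarrow\beta-\frac{\eta}{2}\nabla_\beta\cL$ on the example
$(x_\tau,y_\tau)$. With $g(\tau):=\nabla_b\cL(b(\tau);x_\tau,y_\tau)$, it reads
\begin{align}\label{eq:update}
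b_r(\tau+1)=b_r(\tau)\cdot(1-\eta g_r(\tau))^2.
\end{align}
For a mini-batch, $g(\tau)$ is the average gradient over the batch. For hard
labels, \emph{conservative SGD} skips the step whenever
$\langle F(b(\tau),x_\tau),y_\tau\rangle>1/2$.
\end{definition}

The same update arises if $b_r$ is a product of two trainable factors that start
equal.

\section{Main Results}\label{sec:main}

We begin with the hyperparameters. Below, $B$ bounds the range of the teacher's
biases and $E$ bounds the teacher's total error.

\begin{definition}[Admissible run]\label{def:adm}
Let $B,E\ge0$, $\kappa\ge1$ and $D:=B+E+\log(6m)$. A run is \emph{admissible} if,
for some $H\ge 2D+\log\kappa+30$,
\begin{align*}
0<\eta\le\frac{1}{100H}\qquad\text{and}\qquad H\le b_r(0)\le\kappa H
\quad\text{for all }r\in[m].
\end{align*}
The \emph{default} choice is $\kappa=1$, $H=2D+30$ and $\eta=1/(100H)$.
\end{definition}

In the default choice all biases start equal, so $H$ does not affect the initial
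function. The next theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}[Main result]\label{thm:main}
Let $b^*\in\R^m$ satisfy $\range(b^*)\le B$. Consider an admissible run on any
finite or infinite sequence of examples $(x_\tau,y_\tau)$.
\begin{itemize}
\item Part 1. If $\sum_\tau\|F(b^*,x_\tau)-y_\tau\|_1\le E$, then SGD satisfies
\begin{align*}
\sum_\tau\|F(b(\tau),x_\tau)-y_\tau\|_1^2\le 2m^2\eta^{-2}\log(2\kappa).
\end{align*}
\item Part 2. If the labels are hard and
$\langle F(b^*,x_\tau),y_\tau\rangle\ge2/3$ for all $\tau$, then conservative SGD
makes at most $2m^2\eta^{-2}\log(2\kappa)$ updates. Here one may take $E=0$.
\end{itemize}
With the default choice, both bounds are $O(m^2(B+E+\log m)^2)$.
\end{theorem}

The statement is deterministic, so an adversary who sees the weights may choose
the inputs. The bound does not depend on the pre-activations.

\begin{remark}[Gaussian initialization]
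Let $\beta(0)\sim\mathcal N(0,\sigma^2I_m)$ with $\sigma=2m\sqrt H/\delta$. By a
union bound, $H\le b_r(0)\le\kappa H$ for all $r$ with probability at least
$1-\delta$, where $\kappa=8m^2\delta^{-2}\log(4m/\delta)$. So random initialization
costs only logarithmic factors.
\end{remark}

We next remove the bound on the teacher. Let $\cF$ be the closure of
$\{F(b,\cdot):b\in\R^m\}$ in the topology of pointwise convergence. It contains
the limits in which softmax becomes a hard maximum.

\begin{corollary}[Every teacher, every distribution]\label{cor:all}
Suppose $|h_r(x)-h_s(x)|\le\Gamma$ whenever $r$ and $s$ are active on $x$. Let
$F^*\in\cF$, and let $\cD$ be any distribution of examples $(x,F^*(x))$. Run $T$
steps of SGD on independent mini-batches of size $J$, using the default choice for
$B=m(\Gamma+\log(4mT))$ and $E=1$. Then
\begin{align*}
\frac1T\sum_{\tau<T}\E[\err_{\cD}(b(\tau))]
=O\Big(\frac{J\,m^4(\Gamma+\log(mT))^2}{T}\Big).
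\end{align*}
\end{corollary}

The left side is the expected test error of a uniformly random iterate. The bound
gets worse as the batch grows, and the next theorem shows that the full-batch
method really can fail. Call step sizes $\eta_\tau$ \emph{stable} if
$\eta_\tau\max\{1,\|b(\tau)\|_\infty\}\le1/4$ for all $\tau$.

\begin{theorem}[Noise and parameterization are both needed]\label{thm:gd}
For every $B\ge12$ there are a network with three neurons and a uniform
distribution $\cD$ on two examples such that the following hold. All runs start
from equal biases.
\begin{itemize}
\item Part 1. SGD with a suitable initial level and a stable constant step size
satisfies $\frac1T\sum_{\tau<T}\E[\err_{\cD}(b(\tau))]=O(B^2/T)$ for all
$T\le e^B$.
\item Part 2. Full-batch GD on $\beta$, with any initial level and any stable step
sizes, has $\err_{\cD}(b(\tau))\ge1/2$ for all $\tau\le e^{B/2}$.
\item Part 3. SGD applied directly to $b$, with any step sizes in $[0,1]$ and any
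order of examples, has $\err_{\cD}(b(\tau))\ge1/2$ for all $\tau\le e^{B/2}$.
\end{itemize}
\end{theorem}

\section{Technical Overview}\label{sec:overview}

A convex analysis would pair the gradient with $b^*-b$. That inner product has no
sign here. We pair the gradient with the vector of ratios
$u_r:=\exp(b^*_r-b_r)$ instead.

\begin{lemma}[Normalization $\Rightarrow$ teacher inequality]\label{lem:key}
Let $b,b^*\in\R^m$, let $(x,y)$ be an example, and let $g=\nabla_b\cL(b;x,y)$.
\begin{itemize}
\item Part 1. $\|g\|_\infty\le1$, $\ \sum_r g_r=0$, and $\|g\|_1=\|F(b,x)-y\|_1$.
\item Part 2. With $\zeta=\|F(b^*,x)-y\|_1$,
\begin{align}\label{eq:key}
\sum_{r=1}^m u_r\,(g_r+g_r^2/8)\le3\zeta\max_{r\in[m]}u_r.
\end{align}
\item Part 3. If $y=e_\ell$, $F_\ell(b,x)\le1/2$ and $F_\ell(b^*,x)\ge2/3$, then
Eq.~\eqref{eq:key} holds with $\zeta=0$.
\end{itemize}
\end{lemma}

The zero sum in Part 1 turns the size of the gradient into a loss of volume.

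\begin{lemma}[Leak]\label{lem:leak}
Let $b(\tau)$ follow Eq.~\eqref{eq:update} from positive biases, with $\eta\le1/4$,
$\|g(\tau)\|_\infty\le1$ and $\sum_rg_r(\tau)=0$. Then for every $T$,
\begin{align*}
\eta^2\sum_{\tau<T}\|g(\tau)\|_2^2\le2\sum_{r=1}^m\log\frac{b_r(0)}{b_r(T)}.
\end{align*}
\end{lemma}

Eq.~\eqref{eq:key} limits the volume that can be lost.

\begin{lemma}[Floor]\label{lem:floor}
Let $b(\tau)$ follow Eq.~\eqref{eq:update} in an admissible run, and let
$\range(b^*)\le B$. Assume that
\begin{itemize}
\item {\bf Gradient Property.} $\|g(\tau)\|_\infty\le1$ and $\sum_rg_r(\tau)=0$ for
all $\tau$.
\item {\bf Teacher Property.} Eq.~\eqref{eq:key} holds at step $\tau$ with some
$\zeta_\tau\ge0$, and $\sum_\tau\zeta_\tau\le E$.
\end{itemize}
Then we have
\begin{itemize}
\item Part 1. $b_r(\tau)\ge H-D$ for all $r$ and $\tau$.
\item Part 2. $\sum_\tau\|g(\tau)\|_2^2\le2m\eta^{-2}\log(2\kappa)$.
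\item Part 3. If $\kappa=1$ and $H\ge4mD$, then $b_r(\tau)\le2H$ for all $r$ and
$\tau$.
\end{itemize}
\end{lemma}

Lemmas~\ref{lem:key} and~\ref{lem:leak} are proved in Appendix~\ref{app:key}, and
Lemma~\ref{lem:floor} in Appendix~\ref{app:induction}. Theorem~\ref{thm:main}
follows because $\|F-y\|_1^2=\|g\|_1^2\le m\|g\|_2^2$.

\subsection{Technical Novelty and Comparison to the Existing Literature}
An NTK proof shows that the weights hardly move and that the loss falls at every
step. Neither need hold here. The softmax weights may change by exponential
factors, and the loss may stay flat for a long time. On such a plateau, neurons of
different classes dominate the same inputs. Their gradients cancel on average but
are large on single examples. By Eq.~\eqref{eq:update}, a step with gradient $g_r$
followed by one with gradient $-g_r$ multiplies $b_r$ by $(1-\eta^2g_r^2)^2$. These
neurons therefore sink until better ones are uncovered.
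In~\cite{hwlm21,ppf21,epgf23} this shrinkage selects among minimizers of the
training loss. Here it performs the optimization, and Lemma~\ref{lem:floor} shows
that it cannot discard a neuron that the teacher needs.

\section{Extension on Decision Lists}\label{sec:list}

\subsection{Preliminary of Decision Lists}
A $k$-decision list~\cite{riv87} on $\{0,1\}^n$ is a sequence
$(C_1,\ell_1),\dots,(C_s,\ell_s)$. Each $C_i$ is a conjunction of at most $k$
literals, $C_s$ is empty, and $\ell_i\in\{1,2\}$. The label of $x$ is $\ell_i$ for
the first $C_i$ that $x$ satisfies. We identify class $1$ with $+1$ and class $2$
with $-1$. Then $\err_{\cD}$ is the mean squared error of the prediction $F_1-F_2$.

Our network has one neuron for each conjunction $C$ of at most $k$ literals and
each class, so $m\le2(2n+1)^k$. For a run of $T$ steps, its pre-activation is
\begin{align*}
h_{(C,\ell)}(x):=-m\log(2mT)\cdot\#\{\text{literals of $C$ that are false at $x$}\}.
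\end{align*}
This is an affine function of $x$, and it depends on neither the target nor the
distribution.

\subsection{Main Results of Decision Lists}

\begin{theorem}[Learning decision lists]\label{thm:list}
For every $k$-decision list and every input distribution, $T$ steps of SGD on
independent examples, with hyperparameters depending only on $m$ and $T$, give
\begin{align*}
\frac1T\sum_{\tau<T}\E[\err_{\cD}(b(\tau))]=O(m^6\log^2(mT)/T).
\end{align*}
All weights and biases remain $O(m^2\log(mT))$.
\end{theorem}

A decision tree with $s\ge2$ leaves is a $\lceil\log_2s\rceil$-decision
list~\cite{blu92}. So SGD learns it to error $\epsilon$ in time
$n^{O(\log s)}\cdot\widetilde O(1/\epsilon)$, which matches the form of the
classical bound of Ehrenfeucht and Haussler~\cite{eh89}.

For $z,z'\in\{0,1\}^n$, let $f(z,z')=+1$ if the largest $i$ with $z_i=z'_i=1$
exists and is odd, and let $f(z,z')=-1$ otherwise. This is a $2$-decision list, so
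Theorem~\ref{thm:list} learns it in polynomial time. The lower bounds below come
from its known discrepancy~\cite{bvw07} by standard arguments.

\begin{theorem}[Other activations and fixed features fail]\label{thm:sep}
There is a constant $c>0$ such that, for all large $n$, there is a distribution on
$\{0,1\}^{2n}$ for which Parts 1 and 2 hold. Part 3 holds with the same $c$.
\begin{itemize}
\item Part 1. If $\sum_{j\le M}\alpha_j\exp(\langle w_j,x\rangle+t_j)$ has mean
squared error at most $1/8$ against $f$, then $M\ge2^{cn^{1/3}}$.
\item Part 2. Let $\phi$ be $1$-Lipschitz with $|\phi(0)|\le1$, and let $R\ge1$. If
$\sum_{j\le M}\alpha_j\phi(\langle w_j,x\rangle+t_j)$ has all weights in $[-R,R]$
and has mean squared error or logistic loss at most $1/8$, then
$MR^2\ge2^{cn^{1/3}}$.
\item Part 3. For every feature map on $\{0,1\}^n$ of dimension $M<2^{cn^{1/3}}$,
there are a $1$-decision list and a distribution on which every linear predictor
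has mean squared error above $1/8$.
\end{itemize}
\end{theorem}

Part 3 applies in particular to the tangent features of our own network, so no
fixed linearization explains Theorem~\ref{thm:list}. Both theorems are proved in
Appendix~\ref{app:list}.

\section{Extension on Self-attention}\label{sec:attn}

\subsection{Preliminary of Self-attention}
An input $x$ is a nonempty sequence of at most $L$ tokens from $[N]$. Its last
token $q=q(x)$ is the query, and $n_k(x)$ counts the occurrences of token $k$. A
head with score matrix $A\in\R^{N\times N}$ attends to token $k$ with probability
\begin{align*}
P_A(k\mid x):=\frac{n_k(x)\exp(A_{q,k})}{\sum_{k'}n_{k'}(x)\exp(A_{q,k'})}.
\end{align*}
Since $A$ is arbitrary, this covers all embeddings and all query and key matrices.
Positional encodings are covered by treating (token, position) pairs as tokens.

The \emph{student of order $p$} has one neuron for each tuple
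$(q',k_1,\dots,k_p)\in[N]^{p+1}$ and each class. Its pre-activation is
$\sum_j\log n_{k_j}(x)$ if $q'=q(x)$, and $-\infty$ otherwise. This is one softmax
over $p$-tuples of positions and classes, with a trainable score table. It is a
form of higher-order attention~\cite{sht23}.

\subsection{Main Result of Self-attention}

\begin{theorem}[Attention layers and Transformer blocks]\label{thm:attn}
Let $A_1,\dots,A_K$ be arbitrary score matrices, let $v_j(k)$ be value vectors, and
let $o_j(x):=\sum_kP_{A_j}(k\mid x)\,v_j(k)$.
\begin{itemize}
\item Part 1. Let $o(x):=v_0(q)+\sum_{j=1}^Ko_j(x)\in\R^d$, where
$\|v_j(k)\|_\infty\le1/(K+1)$ for $0\le j\le K$. Train the student of order $K$
with $2d$ classes, so $m=2dN^{K+1}$, on the labels $((1\pm o(x)_i)/(2d))_{i\in[d]}$.
Under every input distribution, a uniformly random iterate among $T$ steps of SGD
gives a predictor $\widehat o$ with
\begin{align*}
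\E\|\widehat o(x)-o(x)\|_2^2=O\big(d^2m^4\log^2(mL^KT)/T\big).
\end{align*}
\item Part 2. Let $\|v_j(k)\|_2\le1$. Let the label of $x$ be the class
$\ell\in[d]$ that maximizes $G_{q,\ell}(o_1(x),\dots,o_K(x))$, where each
$G_{q,\ell}$ is $\Lambda$-Lipschitz in the Euclidean norm. Put
$p=K\lceil16K\Lambda^2/\gamma^2\rceil$ and $m=dN^{p+1}$. On every sequence of
inputs for which this class wins by at least $\gamma>0$, conservative SGD on the
student of order $p$ makes $O(m^4\log^2(mL^p))$ mistakes.
\end{itemize}
\end{theorem}

In Part 2, $G$ may be any Lipschitz feed-forward network applied to the heads and
the residual stream. The bounds are polynomial for constant $K$ and
$\Lambda/\gamma$. Neither the bounds nor the hyperparameters depend on the score
matrices. The proof is in Appendix~\ref{app:attn}.

\section{Conclusion}\label{sec:conclusion}
Normalization gives a softmax layer a floor and an approximate conservation law.
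The noise of SGD turns them into a polynomial bound on the total error, valid for
all inputs and at any level of saturation. This answers $(*)$ with exponential
separations from ReLU networks, exponential networks and fixed features, and it
gives distribution-free guarantees for learning attention by gradient training.

\begin{thebibliography}{FSSW97}\small
\bibitem[AKLM21]{aklm21} A.~Agarwal, S.~Kakade, J.~Lee, G.~Mahajan. On the theory of
policy gradient methods. \emph{JMLR}, 2021.
\bibitem[AKM+21]{akm21} E.~Abbe, P.~Kamath, E.~Malach, C.~Sandon, N.~Srebro. On the
power of differentiable learning versus PAC and SQ learning. arXiv:2108.04190.
\bibitem[AS20]{as20} E.~Abbe, C.~Sandon. Poly-time universality and limitations of
deep learning. arXiv:2001.02992.
\bibitem[Bar26]{bar26} D.~Barzilai. A distribution-free separation between learned
and fixed features. arXiv:2610.25335.
\bibitem[Blu92]{blu92} A.~Blum. Rank-$r$ decision trees are a subclass of
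$r$-decision lists. \emph{Inform. Process. Lett.}, 1992.
\bibitem[Blu98]{blu98} A.~Blum. On-line algorithms in machine learning. In
\emph{Online Algorithms}, Springer, 1998.
\bibitem[BSHK26]{bshk26} S.~Bhattamishra, K.~Shah, M.~Hahn, V.~Kanade. Provably
learning attention with queries. arXiv:2601.16873.
\bibitem[BVW07]{bvw07} H.~Buhrman, N.~Vereshchagin, R.~de~Wolf. On computation and
communication with small bias. \emph{CCC}, 2007.
\bibitem[CL24]{cl24} S.~Chen, Y.~Li. Provably learning a multi-head attention layer.
arXiv:2402.04084.
\bibitem[CLSS24]{clss24} Y.~Cao, Y.~Liang, Z.~Shi, Z.~Song. Exploring the frontiers
of softmax: Provable optimization, applications in diffusion model, and beyond.
arXiv, May 2024.
\bibitem[DS16]{ds16} A.~Daniely, S.~Shalev-Shwartz. Complexity theoretic limitations
on learning DNF's. \emph{COLT}, 2016.
\bibitem[EH89]{eh89} A.~Ehrenfeucht, D.~Haussler. Learning decision trees from random
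examples. \emph{Inform. Comput.}, 1989.
\bibitem[EPGF23]{epgf23} M.~Even, S.~Pesme, S.~Gunasekar, N.~Flammarion. (S)GD over
diagonal linear networks. \emph{NeurIPS}, 2023.
\bibitem[FSSW97]{fssw97} Y.~Freund, R.~Schapire, Y.~Singer, M.~Warmuth. Using and
combining predictors that specialize. \emph{STOC}, 1997.
\bibitem[GMS23]{gms23} Y.~Gao, S.~Mahadevan, Z.~Song. An over-parameterized
exponential regression. arXiv, 2023.
\bibitem[GSB26]{gsb26} G.~Goel, M.~Soltanolkotabi, P.~Bartlett. Training dynamics of
softmax self-attention: Fast global convergence via preconditioning.
arXiv:2603.01514.
\bibitem[HWLM21]{hwlm21} J.~HaoChen, C.~Wei, J.~Lee, T.~Ma. Shape matters:
Understanding the implicit bias of the noise covariance. \emph{COLT}, 2021.
\bibitem[JGH18]{jgh18} A.~Jacot, F.~Gabriel, C.~Hongler. Neural tangent kernel.
\emph{NeurIPS}, 2018.
\bibitem[LHI+24]{lhi24} Y.~Li, Y.~Huang, M.~E.~Ildiz, A.~S.~Rawat, S.~Oymak.
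Mechanics of next token prediction with self-attention. arXiv:2403.08081.
\bibitem[LWCC23]{lwcc23} G.~Li, Y.~Wei, Y.~Chi, Y.~Chen. Softmax policy gradient
methods can take exponential time to converge. \emph{Math. Program.}, 2023.
\bibitem[MOSW22]{mosw22} A.~Munteanu, S.~Omlor, Z.~Song, D.~Woodruff. Bounding the
width of neural networks via coupled initialization. \emph{ICML}, 2022.
\bibitem[Pis12]{pis12} G.~Pisier. Grothendieck's theorem, past and present.
\emph{Bull. Amer. Math. Soc.}, 2012.
\bibitem[PPF21]{ppf21} S.~Pesme, L.~Pillaud-Vivien, N.~Flammarion. Implicit bias of
SGD for diagonal linear networks. \emph{NeurIPS}, 2021.
\bibitem[Riv87]{riv87} R.~Rivest. Learning decision lists. \emph{Machine Learning},
1987.
\bibitem[SHT23]{sht23} C.~Sanford, D.~Hsu, M.~Telgarsky. Representational strengths
and limitations of transformers. \emph{NeurIPS}, 2023.
\bibitem[TLTO23]{tlto23} D.~A.~Tarzanagh, Y.~Li, C.~Thrampoulidis, S.~Oymak.
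Transformers as support vector machines. arXiv:2308.16898.
\bibitem[VDT24]{vdt24} B.~Vasudeva, P.~Deora, C.~Thrampoulidis. Implicit bias and
fast convergence rates for self-attention. arXiv:2402.05738.
\bibitem[ZZGC26]{zzgc26} C.~Zhang, Q.~Zhao, Q.~Gu, Y.~Cao. Transformers trained via
gradient descent can provably learn a class of teacher models. arXiv:2603.22801.
\end{thebibliography}

\newpage
\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

\noindent{\bf Roadmap.} Appendix~\ref{app:facts} records two elementary facts.
Appendix~\ref{app:key} proves the teacher inequality and the leak.
Appendix~\ref{app:induction} proves the floor and the main theorem.
Appendix~\ref{app:all} removes the bound on the teacher, and Appendix~\ref{app:gd}
proves Theorem~\ref{thm:gd}. Appendices~\ref{app:list} and~\ref{app:attn} treat the
two extensions. Appendix~\ref{app:discussion} discusses the limitations.

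\section{Basic Facts}\label{app:facts}

\begin{fact}\label{fac:log}
For $|z|\le1/4$, we have $-z-z^2\le\log(1-z)\le-z-z^2/4$.
\end{fact}
\begin{proof}
By Taylor's theorem, $\log(1-z)=-z-\frac{z^2}{2(1-\xi)^2}$ for some $|\xi|\le1/4$.
\end{proof}

\begin{fact}\label{fac:I}
For $s>0$, let $I(s):=\int_s^\infty t^{-1}e^{-t}\,\mathrm dt$. Then
$\frac{e^{-s}}{s+1}\le I(s)\le\frac{e^{-s}}{s}$.
\end{fact}
\begin{proof}
We have $I(s)=e^{-s}\E[1/(s+X)]$, where $X$ is exponential with mean $1$. Use
Jensen's inequality for the lower bound and $X\ge0$ for the upper bound.
\end{proof}

\section{The Effect of Normalization}\label{app:key}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Write $\S,F$ for the student's quantities on $x$ and $\S^*,F^*$ for the teacher's.
Let $Z_\ell:=ZF_\ell$. Differentiating $\cL=\log Z-\sum_\ell y_\ell\log Z_\ell$
gives
\begin{align}\label{eq:grad}
g_r=\S_r\cdot\Big(1-\frac{y_{c(r)}}{F_{c(r)}}\Big).
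\end{align}

{\bf Proof of Part 1.} The vectors $(\S_r)_r$ and $(\S_ry_{c(r)}/F_{c(r)})_r$ are
both probability vectors, and $g$ is their difference. This gives the first two
claims. Summing $|g_r|$ over class $\ell$ gives $|F_\ell-y_\ell|$, which proves the
third.

\medskip
For the other parts, let $\lambda:=Z(b^*,x)/Z(b,x)>0$, so that
$u_r\S_r=\lambda\S^*_r$. By Eq.~\eqref{eq:grad},
\begin{align}\label{eq:first}
\sum_ru_rg_r=\lambda\Big(1-\sum_\ell\frac{F^*_\ell\,y_\ell}{F_\ell}\Big).
\end{align}
Moreover,
\begin{align}\label{eq:second}
\sum_ru_rg_r^2
=\lambda\sum_r\S^*_r\S_r\Big(1-\frac{y_{c(r)}}{F_{c(r)}}\Big)^2
\le\lambda\sum_\ell F_\ell\Big(1-\frac{y_\ell}{F_\ell}\Big)^2
=\lambda\Big(\sum_\ell\frac{y_\ell^2}{F_\ell}-1\Big),
\end{align}
where the first step uses Eq.~\eqref{eq:grad}, the second uses $\S^*_r\le1$, and
the last uses $\sum_\ell F_\ell=\sum_\ell y_\ell=1$.

{\bf Proof of Part 2.} Let $g^*$ be the gradient for the label $F^*$. Adding
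Eq.~\eqref{eq:first} and Eq.~\eqref{eq:second} with $y=F^*$ gives
$\sum_ru_r(g^*_r+(g^*_r)^2)\le0$. Hence $\sum_ru_r(g_r^*+(g^*_r)^2/8)\le0$. By
Eq.~\eqref{eq:grad}, $\|g-g^*\|_1=\|y-F^*\|_1=\zeta$. The map $z\mapsto z+z^2/8$ is
$3$-Lipschitz on $[-1,1]$, so Eq.~\eqref{eq:key} follows.

{\bf Proof of Part 3.} The right side of Eq.~\eqref{eq:first} is
$\lambda(F_\ell-F^*_\ell)/F_\ell\le-\lambda/(6F_\ell)$. The right side of
Eq.~\eqref{eq:second} is at most $\lambda/F_\ell$. The claim follows from
$1/8<1/6$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:leak}]
The biases stay positive, and
\begin{align*}
\sum_r\log\frac{b_r(\tau+1)}{b_r(\tau)}
=2\sum_r\log(1-\eta g_r(\tau))
\le-2\eta\sum_rg_r(\tau)-\frac{\eta^2}{2}\|g(\tau)\|_2^2
=-\frac{\eta^2}{2}\|g(\tau)\|_2^2,
\end{align*}
where the first step uses Eq.~\eqref{eq:update}, the second uses
Fact~\ref{fac:log}, and the last uses the zero sum. Now sum over $\tau<T$.
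\end{proof}

\section{Induction}\label{app:induction}

In Appendices~\ref{app:potential} and~\ref{app:floor} we assume the conditions of
Lemma~\ref{lem:floor}. Adding a constant to $b^*$ multiplies both sides of
Eq.~\eqref{eq:key} by the same positive number. So we may assume that
\begin{align*}
H-B\le b^*_r\le H\qquad\text{for all }r\in[m].
\end{align*}

\subsection{The Potential}\label{app:potential}

\begin{definition}
For $b\in(0,\infty)^m$, let $\Phi(b):=1+H\sum_{r=1}^me^{b^*_r}I(b_r)$. We write
$\Phi_\tau:=\Phi(b(\tau))$.
\end{definition}

\begin{lemma}\label{lem:potential}
For every $\tau$, we have
\begin{itemize}
\item Part 1. $\Phi_0\le m+1$.
\item Part 2. $\max_ru_r(\tau)\le2\Phi_\tau$.
\item Part 3. $\Phi_{\tau+1}\le(1+\zeta_\tau)\Phi_\tau
+7H^2e^{-H/2}\,\eta^2\|g(\tau)\|_2^2$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.} Since $b_r(0)\ge H\ge b^*_r$, Fact~\ref{fac:I} gives
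$He^{b^*_r}I(b_r(0))\le1$.

{\bf Proof of Part 2.} If $b_r>H$, then $u_r\le1\le\Phi$. If $b_r\le H$, then
Fact~\ref{fac:I} gives $u_r\le(H+1)e^{b^*_r}I(b_r)\le2\Phi$.

{\bf Proof of Part 3.} Fix $r$ and omit $\tau$. Define
$\psi(\theta):=e^{b^*_r}I(e^\theta)$, so that
\begin{align*}
\psi'(\theta)=-\exp(b^*_r-e^\theta),\qquad
\psi''(\theta)=e^\theta\exp(b^*_r-e^\theta).
\end{align*}
The step changes $\theta=\log b_r$ by $\delta:=2\log(1-\eta g_r)$. By
Fact~\ref{fac:log}, $-\delta\le2\eta g_r+2\eta^2g_r^2$ and $|\delta|\le3\eta|g_r|$.
Taylor's theorem gives a point $s$ between $b_r(\tau)$ and $b_r(\tau+1)$ such that
\begin{align}\label{eq:taylor}
\psi(\theta+\delta)-\psi(\theta)
\le2\eta u_rg_r+2\eta^2u_rg_r^2+\frac92\eta^2g_r^2\cdot s\,e^{b^*_r-s}.
\end{align}
By Eq.~\eqref{eq:update}, $|s-b_r|\le3\eta b_r$. There are two cases.
\begin{itemize}
\item If $b_r\le2H$, then $|s-b_r|\le6\eta H\le0.06$. Hence
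$se^{b^*_r-s}\le(2H+0.06)e^{0.06}u_r\le3Hu_r$.
\item If $b_r>2H$, then $s\ge1.5H$. The function $se^{-s}$ decreases on
$[1,\infty)$ and $b^*_r\le H$. Hence $se^{b^*_r-s}\le1.5He^{-H/2}$.
\end{itemize}
We also have $2\eta^2+13.5\eta^2H\le16\eta^2H\le\eta/4$. So in both cases the right
side of Eq.~\eqref{eq:taylor} is at most
\begin{align*}
2\eta u_r(g_r+g_r^2/8)+7He^{-H/2}\eta^2g_r^2.
\end{align*}
Multiply by $H$ and sum over $r$. The second term gives the last term of Part 3.
The first term gives
\begin{align*}
2\eta H\sum_ru_r(g_r+g_r^2/8)
\le6\eta H\zeta_\tau\max_ru_r
\le12\eta H\zeta_\tau\Phi_\tau
\le\zeta_\tau\Phi_\tau,
\end{align*}
where the first step is the Teacher Property, the second is Part 2, and the last
uses $\eta H\le1/100$.
\end{proof}

\subsection{Induction for the Floor}\label{app:floor}

\begin{proof}[Proof of Lemma~\ref{lem:floor}]
{\bf Proof of Part 1.} The claim holds at step $0$. Suppose it holds at step
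$\tau$. Then $b_r(\tau)\ge H/2$, so $b_r(\tau+1)\ge H/3$ by Eq.~\eqref{eq:update}.
Lemma~\ref{lem:leak} gives
\begin{align*}
\eta^2\sum_{t\le\tau}\|g(t)\|_2^2\le2m\log(3\kappa)\le2mH.
\end{align*}
Therefore,
\begin{align*}
\Phi_{\tau+1}
\le e^E\Big(\Phi_0+7H^2e^{-H/2}\eta^2\sum_{t\le\tau}\|g(t)\|_2^2\Big)
\le e^E\big(m+1+14mH^3e^{-H/2}\big)
\le3me^E.
\end{align*}
The first step unrolls Part 3 of Lemma~\ref{lem:potential} and uses
$\prod_t(1+\zeta_t)\le e^E$. The second uses Part 1 of that lemma and the previous
display. The last uses $14H^3e^{-H/2}\le1$ for $H\ge30$. By Part 2 of that lemma,
$u_r(\tau+1)\le6me^E$. This means
\begin{align*}
b_r(\tau+1)\ge b^*_r-E-\log(6m)\ge H-D.
\end{align*}

{\bf Proof of Part 2.} Apply Lemma~\ref{lem:leak} with $b_r(0)\le\kappa H$ and
$b_r(T)\ge H/2$.

{\bf Proof of Part 3.} Lemma~\ref{lem:leak} gives $\sum_r\log(b_r(\tau)/H)\le0$. By
Part 1, every term is at least $\log(1-D/H)\ge-2D/H$. So every term is at most
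$2mD/H\le1/2<\log2$.
\end{proof}

\subsection{Main Result}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In Part 1, the conditions of Lemma~\ref{lem:floor} hold by Parts 1 and 2 of
Lemma~\ref{lem:key}. Hence
\begin{align*}
\sum_\tau\|F(b(\tau),x_\tau)-y_\tau\|_1^2
=\sum_\tau\|g(\tau)\|_1^2
\le m\sum_\tau\|g(\tau)\|_2^2
\le2m^2\eta^{-2}\log(2\kappa),
\end{align*}
where the first step is Part 1 of Lemma~\ref{lem:key}, the second is
Cauchy--Schwarz, and the last is Part 2 of Lemma~\ref{lem:floor}.

In Part 2, delete the skipped steps. On the remaining steps, Part 3 of
Lemma~\ref{lem:key} gives the Teacher Property with $\zeta_\tau=0$, so the same
display holds. Each of its terms is at least $1$, because
$\|F-e_\ell\|_1=2(1-F_\ell)\ge1$ when $F_\ell\le1/2$.
\end{proof}

\section{Removing the Bound on the Teacher}\label{app:all}

\begin{lemma}[Gap compression]\label{lem:compress}
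Let $\Gamma$ be as in Corollary~\ref{cor:all}, let $F^*\in\cF$, and let
$\zeta\in(0,1]$. There is $b^*$ with $\range(b^*)\le m(\Gamma+\log(4m/\zeta))$ and
$\|F(b^*,x)-F^*(x)\|_1\le\zeta$ for all $x$.
\end{lemma}
\begin{proof}
Let $G:=\Gamma+\log(4m/\zeta)$. First suppose $F^*=F(b^\circ,\cdot)$. Sort the
entries of $b^\circ$, and cut them into blocks at every consecutive gap of size at
least $G$. Obtain $b^*$ by shrinking these gaps to exactly $G$ and shifting into
$[0,mG]^m$.

Fix $x$, and take the highest block that contains an active neuron $r$. Under both
$b^\circ$ and $b^*$, every neuron $s$ of a lower block has
$\S_s\le e^{\Gamma-G}\S_r$. So the mass outside the block is at most $\zeta/4$.
Differences within a block are unchanged, so the two softmax vectors have the same
conditional distribution on the block. Each is within $\ell_1$ distance $\zeta/2$
of that distribution, which proves the claim in this case.

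The functions within $\zeta$ of some $F(b,\cdot)$ with $b\in[0,mG]^m$ form the sum
of a compact set and a closed set in the pointwise topology. This sum is closed, so
it contains $\cF$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Take $b^*$ from Lemma~\ref{lem:compress} with $\zeta=1/T$. The left side of
Eq.~\eqref{eq:key} is convex in $g$. So the batch gradient satisfies both
properties in Lemma~\ref{lem:floor}, with $\zeta_\tau=1/T$. Thus
$\sum_{\tau<T}\|g(\tau)\|_2^2\le2m\eta^{-2}$ on every sample path. Given the past,
$g(\tau)$ is the mean of $J$ independent copies of a one-example gradient $g$. Hence
\begin{align*}
\E[\|g(\tau)\|_2^2\mid b(\tau)]
=\frac1J\E\|g\|_2^2+\Big(1-\frac1J\Big)\|\E g\|_2^2
\ge\frac{\err_{\cD}(b(\tau))}{Jm},
\end{align*}
where the last step uses Part 1 of Lemma~\ref{lem:key}. Sum over $\tau$ and use
$1/\eta=O(m(\Gamma+\log(mT)))$.
\end{proof}

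\section{Lower Bounds for Other Training Rules}\label{app:gd}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
Let $c(1)=c(3)=1$ and $c(2)=2$. The two examples are $(x^+,e_1)$ and $(x^-,e_2)$,
where
\begin{align*}
h(x^+)=(0,0,-B),\qquad h(x^-)=(0,0,-\infty).
\end{align*}
Write $\cL(b)$ for the average loss, and let $w:=e^{4-B}$. Suppose that
$\S_3(b,x^+)\le w$. Then $F_1(b,x^+)\le F_1(b,x^-)+w$, that is,
$F_1(b,x^+)+F_2(b,x^-)\le1+w$. By convexity, this implies
\begin{align}\label{eq:plateau}
\err_{\cD}(b)\ge(1-w)^2\ge\frac12,\qquad
\cL(b)\ge-\log\frac{1+w}{2}\ge\log2-w.
\end{align}

{\bf Proof of Part 1.} The teacher $b^*=(0,B,3B)$ has $\ell_1$ error at most
$2e^{-B}$ on each example. Apply Theorem~\ref{thm:main} with range $3B$, $E=2$,
$\kappa=1$, $H=12D+30$ and $\eta=1/(100H)$, and take expectations. The step size is
stable by Part 3 of Lemma~\ref{lem:floor}.

{\bf Proof of Part 2.} A step changes $b_r$ by $-\nu_rg_r$, where $g=\nabla\cL(b)$
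and $\nu_r=\eta_\tau b_r(2-\eta_\tau g_r)\in[0,1]$. The Hessian of $\log Z$ is at
most the identity, and $-\log Z_\ell$ is concave. So
\begin{align*}
\cL(b(\tau+1))-\cL(b(\tau))
\le-\sum_r\nu_rg_r^2+\frac12\sum_r\nu_r^2g_r^2
\le-\frac12\|b(\tau+1)-b(\tau)\|_2^2.
\end{align*}
Let $T$ be the first step with $\|b(T)-b(0)\|_\infty>1$. A step moves each
coordinate by at most $1$. Hence $\|b(\tau)-b(0)\|_\infty\le2$ for all $\tau\le T$,
so $\S_3(b(\tau),x^+)\le w$ and Eq.~\eqref{eq:plateau} holds at these steps. If $T$
is finite, then
\begin{align*}
1<\|b(T)-b(0)\|_2^2
\le T\sum_{\tau<T}\|b(\tau+1)-b(\tau)\|_2^2
\le2T\big(\cL(b(0))-\cL(b(T))\big)
\le2Tw,
\end{align*}
where the last step uses $\cL(b(0))\le\log2$. Thus $T>e^{B-4}/2\ge e^{B/2}$.

{\bf Proof of Part 3.} The update is $b\leftarrow b-\eta_\tau g$. By shift
invariance we may take $b(0)=0$, and then $b_1+b_2+b_3=0$ at all times. Let
$\delta:=b_2-b_1$. By Eq.~\eqref{eq:grad}, a step on $x^+$ does not increase
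$\delta$, and a step on $x^-$ increases it by at most $2/(1+e^\delta)$. Since
$e^z\le1+4z$ on $[0,2]$, each step increases $e^\delta$ by at most $8$. So
$e^{\delta(\tau)}\le1+8\tau$.

Only steps on $x^+$ change $b_3$. As long as $b_3\le1$, the identity
$b_1=-(\delta+b_3)/2$ gives
\begin{align*}
|g_3|\le\S_3/F_1\le e^{b_3-B-b_1}\le e^{1.5-B}\sqrt{1+8\tau}.
\end{align*}
Over $T\le e^{B/2}$ steps these bounds sum to at most $3e^{1.5-B}T^{3/2}\le1$. By
induction, $b_3(\tau)\le1$ for all $\tau\le e^{B/2}$. At these steps
$\max\{b_1,b_2\}\ge-1/2$, so $\S_3(b,x^+)\le e^{1.5-B}\le w$ and
Eq.~\eqref{eq:plateau} applies.
\end{proof}

\section{Decision Lists}\label{app:list}

\subsection{Upper Bound for Softmax}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
Delete every rule whose conjunction has already appeared, so that the length is
$s\le m$. Let $G:=\log(2mT)$ and $B:=mG$. Give neuron $(C_i,\ell_i)$ the bias
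$(s+1-i)G$, and give all other neurons the bias $0$. This defines $b^*$ with
$\range(b^*)\le B$.

Let $C_i$ be the first conjunction satisfied by $x$. Its neuron has logit
$(s+1-i)G\ge G$. A neuron whose conjunction fails has logit at most $B-mG=0$. Every
other neuron has bias at most $(s-i)G$. So all other logits are smaller by at least
$G$, and $\|F(b^*,x)-e_{\ell_i}\|_1\le2me^{-G}=1/T$.

Apply Theorem~\ref{thm:main} with $E=1$, $\kappa=1$,
$H=4mD+30=O(m^2\log(mT))$ and $\eta=1/(100H)$. Then take expectations, using that
$x_\tau$ is independent of $b(\tau)$. The biases stay below $2H$ by Part 3 of
Lemma~\ref{lem:floor}.
\end{proof}

\subsection{Tools From Previous Works}

\begin{theorem}[\cite{bvw07}, in its discrepancy form]\label{thm:bvw}
There is a distribution $\mu$ on $\{0,1\}^n\times\{0,1\}^n$ such that
$|\sum_{z\in U,z'\in U'}\mu(z,z')f(z,z')|\le2^{-\Omega(n^{1/3})}$ for all
$U,U'\subseteq\{0,1\}^n$.
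\end{theorem}

\begin{theorem}[Grothendieck's factorization, see~\cite{pis12}]\label{thm:gt}
Let $\Psi$ be a real matrix such that $|\xi^\top\Psi\xi'|\le\omega$ whenever
$\|\xi\|_\infty,\|\xi'\|_\infty\le1$. There are distributions $\pi$ on the rows and
$\pi'$ on the columns such that
$|\xi^\top\Psi\xi'|\le2\omega\|\xi\|_{L^2(\pi)}\|\xi'\|_{L^2(\pi')}$ for all
$\xi,\xi'$.
\end{theorem}

\subsection{Lower Bounds for Other Models}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Let $\Psi(z,z'):=\mu(z,z')f(z,z')$. A pair of sign vectors splits $\Psi$ into four
rectangles. So Theorems~\ref{thm:bvw} and~\ref{thm:gt} give $\pi,\pi'$ and
$\varepsilon=2^{-\Omega(n^{1/3})}$ such that
\begin{align}\label{eq:spectral}
\big|\E_\mu[f(z,z')\,\xi(z)\,\xi'(z')]\big|
\le\varepsilon\,\|\xi\|_{L^2(\pi)}\|\xi'\|_{L^2(\pi')}.
\end{align}
This also holds for complex $\xi,\xi'$, since a real matrix has the same spectral
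norm over $\mathbb C$. It implies that $\mu$ vanishes outside the support of
$\pi\otimes\pi'$. Our input distribution is $\frac12\mu+\frac12\pi\otimes\pi'$.

Suppose a predictor $G$ has mean squared error at most $1/8$. Its error is then at
most $1/4$ under each component, so
\begin{align*}
\E_\mu[fG]\ge1/2,\qquad\|G\|_{L^2(\pi\otimes\pi')}\le3/2.
\end{align*}
If instead its logistic loss is at most $1/8$, then Jensen's inequality gives
$\log(1+e^{-\E_\mu[fG]})\le1/4$, and again $\E_\mu[fG]\ge1/2$.

{\bf Proof of Part 1.} Each exponential neuron is a function of $z$ times a
function of $z'$. So the matrix $G(z,z')$ has rank at most $M$. Apply
Eq.~\eqref{eq:spectral} to each term of its singular value decomposition in
$L^2(\pi)\otimes L^2(\pi')$. By Cauchy--Schwarz on the singular values,
\begin{align*}
1/2\le\E_\mu[fG]\le\varepsilon\sqrt M\,\|G\|_{L^2(\pi\otimes\pi')}
\le1.5\,\varepsilon\sqrt M.
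\end{align*}
Thus $M\ge1/(9\varepsilon^2)$. This argument used only the rank of $G$.

{\bf Proof of Part 2.} All pre-activations lie in $[-\rho,\rho]$, where
$\rho=(2n+1)R$. Extend $\phi$ from this interval by reflection to a $1$-Lipschitz
function of period $4\rho$, with Fourier coefficients $\widehat\phi_k$. Then
$|\widehat\phi_0|\le1+\rho$, and Parseval's identity for the derivative gives
$\sum_kk^2|\widehat\phi_k|^2\le\rho^2$. Since $\sum_{k\ne0}k^{-2}\le4$,
Cauchy--Schwarz gives $\sum_k|\widehat\phi_k|\le4\rho$. Each Fourier mode of a
neuron has the form $\xi(z)\xi'(z')$ with $|\xi|=|\xi'|=1$. So
Eq.~\eqref{eq:spectral} gives $1/2\le\E_\mu[fG]\le4MR\rho\,\varepsilon$. Thus
$MR^2\ge1/(8(2n+1)\varepsilon)$.

{\bf Proof of Part 3.} For each $z$, the function $f(z,\cdot)$ is a $1$-decision
list. For $z$ of positive probability, pair it with the conditional distribution of
$z'$ given $z$. Suppose each pair had a linear predictor $G(z,\cdot)$ with error at
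most $1/8$, and set the other rows of $G$ to zero. Then $G$ has rank at most $M$
and overall error at most $1/8$. The proof of Part 1 gives $M\ge1/(9\varepsilon^2)$,
a contradiction when $c$ is small enough.
\end{proof}

\section{Self-attention}\label{app:attn}

The student of order $p$ has an active neuron in every class, namely the one with
$q'=k_1=\dots=k_p=q$. It satisfies the condition of Corollary~\ref{cor:all} with
$\Gamma=p\log L$.

\begin{lemma}[Representation]\label{lem:rep}
Let $A_1,\dots,A_p$ be score matrices, and let $V$ map $[N]^{p+1}$ to the simplex
over the classes. Let $F^*(x):=\E[V(q,k_1,\dots,k_p)]$, where the
$k_j\sim P_{A_j}(\cdot\mid x)$ are independent. Then $F^*\in\cF$ for the student of
order $p$.
\end{lemma}
\begin{proof}
Since $\cF$ is closed, we may assume that $V$ has positive entries. Set
\begin{align*}
b_{(q,k_1,\dots,k_p,\ell)}:=\sum_{j=1}^p(A_j)_{q,k_j}+\log V_\ell(q,k_1,\dots,k_p).
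\end{align*}
Summing over $\ell$ first gives $Z(b,x)=\prod_j\sum_kn_k(x)\exp((A_j)_{q,k})$. So
the softmax weight of this neuron is
$V_\ell(q,k_1,\dots,k_p)\prod_jP_{A_j}(k_j\mid x)$. Hence $F(b,\cdot)=F^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:attn}]
{\bf Proof of Part 1.} Let $V$ be the encoding $v\mapsto((1\pm v_i)/(2d))_i$ applied
to $v_0(q)+\sum_jv_j(k_j)\in[-1,1]^d$. The encoding is affine, so the function $F^*$
of Lemma~\ref{lem:rep} is exactly the label. Define
$\widehat o_i:=d\,(F_{i,+}-F_{i,-})$. Then $\|\widehat o-o\|_2\le d\,\|F-F^*\|_1$.
The claim follows from Corollary~\ref{cor:all} with $J=1$.

{\bf Proof of Part 2.} Let $s:=p/K$. Draw $s$ independent tokens from each head, and
let $\widetilde o_j$ be the average of their values under $v_j$. Then
$\E\sum_j\|\widetilde o_j-o_j\|_2^2\le K/s$. By Markov's inequality,
\begin{align*}
\Pr\Big[\sum_j\|\widetilde o_j-o_j\|_2^2\ge\frac{\gamma^2}{4\Lambda^2}\Big]
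\le\frac{4K\Lambda^2}{s\gamma^2}\le\frac14.
\end{align*}
Outside this event, every $G_{q,\ell}$ changes by less than $\gamma/2$, so the
winning class is unchanged. Let $V$ be the one-hot vector of the class that
maximizes $G_{q,\ell}(\widetilde o_1,\dots,\widetilde o_K)$, with ties broken by
index. Lemma~\ref{lem:rep}, with each head repeated $s$ times, gives $F^*\in\cF$
that puts mass at least $3/4$ on the correct class of every input in the sequence.

Lemma~\ref{lem:compress} with $\zeta=1/12$ now gives $b^*$ that puts mass at least
$2/3$ on that class, with $\range(b^*)\le m\log(48mL^p)$. Apply Part 2 of
Theorem~\ref{thm:main} with the default choice. If the class with the largest
$F_\ell$ is wrong, then the correct class has mass at most $1/2$. So every mistake
causes an update.
\end{proof}

\section{Discussion}\label{app:discussion}

\subsection{Hidden Weights and the Student}
Our theorem keeps the pre-activations fixed. Some restriction of this kind is
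expected. A DNF formula is a decision list over its terms, so a polynomial-time
distribution-free learner for softmax networks with unknown hidden weights would
learn DNF. That is hard under an assumption on refuting random $k$-SAT~\cite{ds16}.
With fixed pre-activations, fitting exact labels is a linear program in the
variables $e^{b_r}$. The content of our theorem is that SGD succeeds too, even when
the solution spans an exponential range. In Section~\ref{sec:attn} the student is
larger than the teacher and has a different architecture. We make no claim about
training the usual query, key and value matrices.

\subsection{Noisy Labels and Large Steps}
Part 1 of Theorem~\ref{thm:main} tolerates label errors through $E$, but it is
informative only when $E=o(\sqrt T/m)$. It does not cover labels sampled from a
teacher of high entropy, as in next-token pre-training or denoising score matching.
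Theorem~\ref{thm:gd} concerns stable step sizes. Full-batch GD with larger steps can
oscillate, and Lemma~\ref{lem:leak} applies to those oscillations as well. Whether
they can replace the sampling noise is open.

\end{document}
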